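\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\cgst}{\textsc{congest}\xspace}
\newcommand{\dist}{\textnormal{d}}
\newcommand{\opt}{\textnormal{OPT}_k}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rt}{\textnormal{root}}

\title{Round--Approximation Trade-offs for Deterministic\\ $k$-Center Clustering in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biabani and Paz gave a deterministic \cgst algorithm that $2$-approximates $k$-center on an unweighted network of diameter $D$ in $O(kD)$ rounds. With randomization, $\tilde O(D)$ rounds suffice. We show that their algorithm is nevertheless optimal among deterministic ones: every constant ratio below $3$ requires $\Omega(kD)$ rounds on unweighted graphs.

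We then consider every constant ratio $\alpha\geq2$. On graphs with polynomially bounded positive integer weights and weighted diameter $D$, the deterministic complexity of $\alpha$-approximate $k$-center is $k^{1/\lfloor\alpha/2\rfloor}D$, up to polylogarithmic factors. On unweighted graphs, the exponent of $k$ is $\Theta(1/\alpha)$. The lower bounds hold for all sufficiently large $k$ and $D$, when the number of nodes is at least a suitable polynomial in $kD$. They persist if the algorithm may open polynomially in $k$ many centers. The same construction shows that, for every sufficiently large constant $r$, computing an $(r+1,r^2/100)$-ruling set deterministically takes polynomially many rounds. Domination radius $r^2$ is known to be achievable in polylogarithmic time.

\medskip\noindent\textbf{keywords:} $k$-Center clustering; Distributed graph algorithms; Deterministic lower bounds; Ruling sets
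\end{abstract}

\section{Introduction}

\subsection{Deterministic Distributed $k$-Center}
In the distributed $k$-center problem, the nodes of a network must elect $k$ of themselves as centers, so that no node is far from a center in that same network. Biabani and Paz~\cite{BP24} introduced this problem. For the \cgst model, they implemented the greedy rule of Gonzalez~\cite{Gon85} and obtained a deterministic $2$-approximation in $O(kD)$ rounds, where $D$ is the diameter.

This algorithm sweeps the whole network once for every center it opens, and it is natural to ask whether the centers can be chosen in parallel. With randomness they can. A maximal independent set of the power graph $G^{2r}$, for the right $r$, is a $2$-approximation~\cite{HS86}. Luby's algorithm~\cite{Lub86} finds such a set in $O(r\log n)$ rounds with high probability~\cite[Section~8.1]{MPU23}, so a search over $r$ takes $\tilde O(D)$ rounds for any $k$.

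There are good reasons to expect a deterministic counterpart, at least for some larger constant ratio. Network decompositions of power graphs can be computed deterministically and quickly in \cgst~\cite{RG20}. In the centralized setting, near-linear-time $k$-center on graphs was recently derandomized with ratio $2+\epsilon$~\cite{FNRS26}. We show that no such counterpart exists for any constant ratio, and we quantify how much time a worse ratio can save.

\subsection{Our Results and Techniques}
All approximation ratios below are constants. In weighted graphs, the weights are polynomially bounded positive integers and $D$ is the weighted diameter. The lower bounds for $k$-center apply to all sufficiently large $k$ and $D$, provided that $n\geq(kD)^{\xi}$ for a suitable constant $\xi$. Table~\ref{tab} collects the bounds.

\subsubsection*{The Upper Bound}
In Section~\ref{sec:alg} we give, for every constant integer $\beta\geq1$, a deterministic $2\beta$-approximation in $\tilde O(k^{1/\beta}D)$ rounds. Classical ruling set algorithms~\cite{AGLP89,KMW18} give this ratio in $\tilde O(n^{1/\beta}D)$ rounds, which is slower than the greedy algorithm when $k$ is small. They split the candidate centers by the digits of their ids. We split them by the number of nodes they serve, and this replaces $n$ by $k$.

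\subsubsection*{The Lower Bound}
Our main result, Theorem~\ref{thm:lb}, states that deterministic algorithms need $\Omega(k^{1/\beta}D)$ rounds for every ratio below $2\beta+2$ on weighted graphs. The complexity of an $\alpha$-approximation on weighted graphs is therefore
\[
\tilde\Theta\bigl(k^{1/\lfloor\alpha/2\rfloor}D\bigr)\qquad\text{for every constant }\alpha\geq2 .
\]
On unweighted graphs, the same lower bound holds for every ratio below $(4\beta+5)/3$. Taking $\beta=1$ shows that the $O(kD)$ bound of~\cite{BP24} is optimal up to a constant factor for all $2\leq\alpha<3$. The unweighted bounds also match, up to polylogarithmic factors, for $4\leq\alpha<13/3$. For the remaining ratios on unweighted graphs, we determine the exponent of $k$ only up to a constant factor. All these lower bounds extend to bi-criteria algorithms that open $k^\sigma$ centers, for any constant $\sigma$.

Since fast randomized algorithms exist, no fixed input distribution is hard, and a reduction from set disjointness as in~\cite{BP24} cannot work. Instead, we build the graph while the algorithm runs. The starting point is that a sparse random graph can \emph{mask} other edges. If many parties each hold a part of it and communicate little, they cannot certify that most of the remaining pairs are non-edges.

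A single mask is not enough, since the algorithm can concentrate on a small set of nodes and learn all about it. When it does, we must place a new and denser mask on that set, without contradicting any message already sent. In Section~\ref{sec:game} we show that this is possible if the parties are arranged in a tree, with one layer of the tree for each density. This turns every deterministic protocol into a player of a simple combinatorial game. In Section~\ref{sec:lb} we defeat this player for $T$ moves while keeping open the possibility that $O(T^\beta)$ centers cover the graph with a small radius. Each move accounts for $\Omega(D)$ rounds.

\subsubsection*{Ruling Sets}
An $(r+1,d)$-ruling set is a set of nodes with pairwise distances greater than $r$, such that every node is within distance $d$ of the set. Maus, Peltonen and Uitto~\cite{MPU23} compute $(r+1,r^2)$-ruling sets deterministically in $\tilde O(r^2)$ rounds, while randomized algorithms reach $d=r$. Corollary~\ref{cor:ruling} shows that the quadratic loss is necessary: for every constant $r\geq200$, reaching $d=r^2/100$ deterministically takes $n^{\Omega(1)}$ rounds, with an exponent that depends on $r$.

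\section{Preliminaries}

\subsection{The $k$-Center Problem}
Let $G=(V,E)$ be a connected undirected graph with $n$ nodes. Its edge weights are positive integers bounded by a polynomial in $n$, and it is \emph{unweighted} if they all equal $1$. We write $\dist$ for the shortest-path distance and $D=\max_{u,v}\dist(u,v)$. The \emph{cost} of a set $S\subseteq V$ is $\max_{v}\dist(v,S)$, and $\opt$ is the least cost of a set of at most $k$ nodes. An $\alpha$-approximation is a set of at most $k$ nodes whose cost is at most $\alpha\cdot\opt$. We assume $k<n$.

If more than $k$ nodes have pairwise distances greater than $2r$, then $\opt>r$, since two of them share a center in any solution. Logarithms are in base $2$, and $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $n$.

\subsection{Computational Model}
In the \cgst model, the nodes have distinct ids in $\{1,\ldots,n\}$. Each node starts out knowing $n$, $k$, its id, the ids of its neighbors and the weights of its edges. In a synchronous round it may send $O(\log n)$ bits over each edge, whatever the weight of that edge. Local computation is unrestricted. At the end, each node must know whether it is a center.

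Our algorithm uses the following network decomposition.

\begin{lemma}[{\cite[Theorem~2.12]{RG20}}]\label{lem:nd}
Let $d\geq1$. In an unweighted graph with $O(\log n)$-bit ids, one can deterministically partition the nodes into clusters, and color the clusters with $O(\log n)$ colors, in $\tilde O(d)$ \cgst rounds. Distinct clusters of the same color are at distance greater than $d$. Each cluster comes with a Steiner tree of depth $\tilde O(d)$, and each edge lies in $\tilde O(1)$ of these trees.
\end{lemma}

\subsection{Communication Complexity}\label{sec:cc}
Let $U$ be a set of $N$ \emph{points}. A \emph{pair} is a two-element subset of $U$, and we identify a graph on $U$ with its set of pairs.

In a \emph{tree protocol}, the parties are the vertices of a rooted tree whose leaves all have depth $H$. The leaves have \emph{height} $0$ and the root has height $H$. An input $y$ gives each leaf a graph on $U$, and $E(y)$ denotes the union of these graphs. We use the same notation for the input of a subtree. The protocol is deterministic and runs for $T$ \emph{epochs}. In each epoch, every party sends each of its tree neighbors a nonempty message of a prescribed length. This message depends only on the party's own input, if it has one, and on the messages it received in earlier epochs. The protocol has \emph{cost} $s$ if every link carries at most $s$ bits in total. The output is the message that the root sends in epoch $T$ to a silent dummy parent.

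The \emph{record} of a link is the sequence of messages sent over it, in both directions. Given the record of the link above a party $x$, an input for the subtree of $x$ \emph{fits through epoch $e$} if the subtree, when fed the recorded downward messages, produces the recorded upward messages in epochs $1,\ldots,e$. We use the following cut-and-paste property, which follows by induction on the epochs. Suppose that in some execution we replace the inputs of disjoint subtrees by inputs that fit through epoch $e$. Then every party outside these subtrees receives the same messages through epoch $e$, and hence sends the same messages through epoch $e+1$.

\subsection{Related Work}

\subsubsection{$k$-Center and Ruling Sets}
The \cgst lower bound of~\cite{BP24} concerns ratios below $4/3$ and also holds for randomized algorithms. We are not aware of an earlier \cgst lower bound that grows with $k$ for a ratio of $2$ or more. Randomized algorithms based on independent sets of power graphs are known in the centralized setting~\cite{Tho04} and in the $k$-machine model~\cite{BIPP22}. The closest deterministic results are the ruling set algorithms of~\cite{AGLP89,KMW18,MPU23} discussed above. Bateni et al.~\cite{BEF23} use an adaptive adversary to separate deterministic from randomized $k$-center algorithms that access the metric through distance queries. Such query bounds do not apply to \cgst, where every edge is known to its endpoints from the start.

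\subsubsection{Deterministic Lower Bounds}
The closest technique to ours is that of Assadi, Chen and Sun~\cite{ACS22} for single-pass streaming coloring, whose framework Ye~\cite{Ye25} applied to independent sets. Their compression lemma states that, for any $s$-bit summary of a random graph of density $p$, some value of the summary rules out only $O(s/p)$ edges. They apply it to a sequence of adaptively chosen random graphs of growing density. Our Lemma~\ref{lem:mask} is a variant in which the graph witnessing that an edge is possible must also stay inside a sparse mask. Its proof conditions on the union of two random sets, an idea we take from the work on sunflowers and thresholds~\cite{ALWZ21,FKNP21}. Turning protocols into query-like games is the theme of lifting theorems~\cite{RM99,LM19}, and slowing a simulation with long paths is standard in \cgst lower bounds~\cite{DHK12}.

\section{A $2\beta$-Approximation in the \cgst Model}\label{sec:alg}
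Fix a constant integer $\beta\geq1$ and let $q=\lceil(2k)^{1/\beta}\rceil$. Given an integer $r\geq1$, Algorithm~\ref{alg} either finds a solution of cost at most $2\beta r$ or proves that $\opt>r$.

We view an edge of weight $\omega$ as a path of $\omega$ unit edges, whose inner nodes are simulated by one endpoint. These virtual nodes only relay messages and take part in network decompositions. They are never chosen as centers, and need not be covered.

The algorithm works with disjoint sets of nodes called \emph{classes}, any two of which are at distance greater than $2r$. Each node of a class has a positive integer \emph{load}, which counts the uncovered nodes it represents. A family of classes is \emph{$L$-light} if each class is a single node or has total load at most $L$.

\begin{algorithm}[tb]
\caption{Testing a radius $r$}\label{alg}
\begin{algorithmic}[1]
\State $I\gets\emptyset$
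\While{$|I|\leq k$ and the set $A=\{v:\dist(v,I)>2\beta r\}$ is nonempty}
  \State Make $A$ a single class, with load $1$ on every node
  \For{$i=1,\ldots,\beta-1$}
    \State Use Lemma~\ref{lem:split} to make the family of classes $(|A|/q^i)$-light
  \EndFor
  \State Mark the nodes of all classes as free
  \For{$q$ times}
    \State Add to $I$ each free node with the smallest id among the free nodes within distance $2r$
    \State Unmark all free nodes within distance $2r$ of $I$
  \EndFor
\EndWhile
\State Return $I$ if $|I|\leq k$, and fail otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
For any $L>0$, a $(qL)$-light family can be turned into an $L$-light family deterministically in $\tilde O(qr)$ rounds. Every new class is contained in an old one, and the load of every node moves a distance of at most $2r$.
\end{lemma}

\begin{proof}
Single-node classes stay as they are. For any other class $K$, let $G_K$ be the subgraph induced by the real and virtual nodes within distance $r$ of $K$. These subgraphs are disjoint and can be identified by a BFS of depth $r$, so we treat all classes in parallel. A path of length at most $2r$ between two nodes of $K$ lies inside $G_K$.

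Apply Lemma~\ref{lem:nd} to $G_K$ with $d=4r$, and mark all nodes of $K$ as free. For $S\subseteq K$, let $\mu(S)$ be the total load of the free nodes within distance $2r$ of $S$. We process the colors one after another. Every cluster of the current color performs the following step $2q+1$ times, stopping if it has no free nodes left.

Order the free nodes of the cluster by id, and let $S$ be the longest prefix, possibly empty, with $\mu(S)\leq L$. If $S$ is the entire list or $\mu(S)\geq L/2$, then $S$ becomes a new class. Otherwise the next node $v$ satisfies $\mu(\{v\})\geq\mu(S\cup\{v\})-\mu(S)>L/2$, and $\{v\}$ becomes a new class. Every free node within distance $2r$ of the new class hands its load to a nearest node of that class and stops being free.

A step either exhausts the cluster or removes at least $L/2$ of the free load of $K$. This load is initially at most $qL$, so $2q+1$ steps exhaust the cluster. A new class consists of free nodes, so it is at distance greater than $2r$ from all classes created earlier. Classes created in the same step come from different clusters of one color, and are also at distance greater than $2r$. The new family is $L$-light by construction.

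The prefix $S$ is found by binary search on the ids. Evaluating $\mu$ takes a BFS of depth $2r$ in $G_K$, a convergecast on the BFS forest, and a sum over the Steiner tree. The searches of different clusters do not meet, since the clusters are more than $4r$ apart in $G_K$. Each step thus takes $\tilde O(r)$ rounds.
\end{proof}

\begin{theorem}\label{thm:ub}
For every constant integer $\beta\geq1$, there is a deterministic \cgst algorithm that computes a $2\beta$-approximation for $k$-center on graphs with polynomially bounded positive integer weights. It takes $\tilde O(k^{1/\beta}\opt+D)$ rounds, which is $\tilde O(k^{1/\beta}D)$.
\end{theorem}

\begin{proof}
The nodes of $I$ always have pairwise distances greater than $2r$, so Algorithm~\ref{alg} fails only if $\opt>r$. If it succeeds, then $I$ has cost at most $2\beta r$.

Consider an iteration of the main loop that ends with $|I|\leq k$. In each of its $q$ selection steps, every class that still has a free node contributes a center. Hence at most $k/q$ classes have a free node at the end, and none of them is a single node. Their total load is at most $(k/q)\cdot|A|/q^{\beta-1}\leq|A|/2$. A node of $A$ that is represented in any other class is within distance $2(\beta-1)r+2r$ of $I$. So $|A|$ is at least halved, and there are $O(\log n)$ iterations. Each takes $\tilde O(qr)$ rounds, plus $O(D)$ rounds for counting $A$ and $I$ on a BFS tree of the original network.

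Regard $r=0$ as a failure. Try $r=1,2,4,\ldots$ until the test succeeds, which happens for some $r\leq2\opt$. Then bisect between a failing and a succeeding value until some $r-1$ fails and $r$ succeeds. Since $\opt$ is an integer, $\opt\geq r$, and the solution found for $r$ is a $2\beta$-approximation.
\end{proof}

\section{From Tree Protocols to a Ticket Game}\label{sec:game}
In this section we show that a tree protocol of low cost can rule out only a few edges. Moreover, an adversary gets a chance to rescue an edge just before it is ruled out. We first consider a single link, and then the whole tree.

\subsection{Masking Edges on a Single Link}
A \emph{$p$-random} subset of a finite set $Q$ contains each element independently with probability $p$. Fix $0<p\leq1$, a family $\cG$ of subsets of $Q$, and a set $S\in\cG$. One should think of $S$ as the actual input, and of $\cG$ as the inputs that produce the same messages. An element $f\in Q$ is \emph{blocked for $(\cG,S)$} if a $p$-random $R\subseteq Q$ satisfies
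\[
\Pr_R\bigl[\text{there is }S'\in\cG\text{ with }f\in S'\subseteq S\cup R\cup\{f\}\bigr]<\tfrac12 .
\]
No element of $S$ is blocked, and shrinking $\cG$ can only add blocked elements.

\begin{lemma}\label{lem:mask}
Let $\cG_1,\ldots,\cG_\nu$ be families that together contain every subset of $Q$. Call $S\subseteq Q$ \emph{safe} if, for every $i$ with $S\in\cG_i$, at most $4\log(\nu)/p$ elements are blocked for $(\cG_i,S)$. Then a $p$-random set is safe with probability at least $1/2$.
\end{lemma}

\begin{proof}
For each $S$, choose an index $i(S)$ with $S\in\cG_{i(S)}$ that maximizes the number of blocked elements, and call this number $b(S)$. For $W\subseteq Q$, let
\[
B_i(W)=\{f\in Q:\text{ no }S'\in\cG_i\text{ satisfies }f\in S'\subseteq W\cup\{f\}\}.
\]
Let $S$ and $R$ be independent $p$-random sets, and put $W=S\cup R$ and $X=|B_{i(S)}(W)\cap W|$. We estimate $\mathbb E[X]$ in two ways.

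First condition on $W$. Its elements then belong to $S$ independently, each with probability $1/(2-p)\geq1/2$. If $S\in\cG_i$, then $S$ is disjoint from $B_i(W)$, as we may take $S'=S$. Therefore $\Pr[S\in\cG_i\mid W]\leq2^{-|B_i(W)\cap W|}$, and
\[
\mathbb E[2^X]\leq\sum_{i=1}^{\nu}\mathbb E\Bigl[\mathbf 1_{S\in\cG_i}\cdot2^{|B_i(W)\cap W|}\Bigr]\leq\nu .
\]
By Jensen's inequality, $\mathbb E[X]\leq\log\nu$.

Now condition on $S$, and let $f$ be blocked for $(\cG_{i(S)},S)$. The event $f\in B_{i(S)}(S\cup R)$ has probability greater than $1/2$. It depends only on $R\setminus\{f\}$, so it is independent of the event $f\in R$. Thus $f$ is counted in $X$ with probability at least $p/2$.

Together, the two estimates give $\mathbb E[b(S)]\leq2\log(\nu)/p$, and Markov's inequality completes the proof.
\end{proof}

We will need one sparse graph to serve many links at once. A property of graphs is \emph{increasing} if it is preserved under adding pairs.

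\begin{lemma}\label{lem:pick}
Let $c$ be a positive integer with $cp\leq1$ and $cpN\geq3\ln(4N)$. Consider at most $2^c/4$ increasing properties, each of which holds for a $p$-random graph on $U$ with probability at least $1/2$. Then some graph of maximum degree at most $2cpN$ has all of them.
\end{lemma}

\begin{proof}
Take the union of $c$ independent $p$-random graphs. Each property fails with probability at most $2^{-c}$. By the Chernoff bound, each point has degree above $2cpN$ with probability at most $\exp(-cpN/3)\leq1/(4N)$. The total failure probability is at most $1/2$.
\end{proof}

\subsection{Extending the Masks to the Whole Tree}
The \emph{ticket game} is played on $U$ by two players, Builder and Blocker. It has $H$ levels, moves $0,\ldots,T$, and budgets $b_0,\ldots,b_{H-1}$. A \emph{ticket} $(f,j)$ consists of a pair $f$ and a \emph{level} $j\in\{0,\ldots,H-1\}$. Each ticket can be issued only once, and is \emph{valid} from then until it is cancelled.
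\begin{itemize}
\item In move $0$, Builder issues any tickets she likes.
\item In each later move, Blocker first cancels some valid tickets. Builder may then issue a ticket $(f,j)$ whenever $f$ had a valid ticket of level less than $j$ \emph{at the start of the move}.
\item Over the whole game, Blocker may cancel at most $b_j$ tickets of level $j$.
\end{itemize}
We denote by $P_j$ the set of pairs that receive a ticket of level $j$.

A valid ticket stands for the option of making a pair into an edge without the protocol noticing. The next lemma makes this precise. Tickets of level $j$ come with a mask of degree $\Delta_j$, and a denser mask makes them harder to cancel.

\begin{lemma}\label{lem:sim}
Consider a tree protocol with $T\geq1$ epochs and cost $s\geq N$, on the tree of height $H$ in which every inner party has $(T+1)N^2$ children. Let $m$ be the number of parties, and put
\[
c=\lceil\log(4mN^2)\rceil,\qquad\Lambda=16c\,\bigl(2H(T+1)\bigr)^{H+1}\,\frac{s+1}{N}.
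\]
Let $\Delta_0,\ldots,\Delta_{H-2}\in[\Lambda,N]$, and set $b_j=\Lambda N^2/\Delta_j$ for $j\leq H-2$ and $b_{H-1}=0$. For every strategy of Builder, there are a play of the game against it, an output value $C$, and graphs $R_j\subseteq P_j$ such that:
\begin{enumerate}
\item $R_j$ has maximum degree at most $\Delta_j$ for $j\leq H-2$, and $R_{H-1}=P_{H-1}$.
\item For every set $Z$ of pairs that have valid tickets at the end of the play, there is an input $y$ on which the protocol outputs $C$ and $Z\subseteq E(y)\subseteq Z\cup\bigcup_jR_j$.
\end{enumerate}
\end{lemma}

Before the proof, we describe its idea. The parties of height $j+1$ are in charge of the tickets of level $j$. When such tickets are issued, each of these parties takes a fresh batch of children. It makes each child turn a safe subset of the pairs into actual edges, which the child can do unnoticed by using its own lower-level tickets. From then on the child is treated as a black box, and Lemma~\ref{lem:mask} shows that it blocks few pairs. A pair that few children block can still be made into an edge, by changing the input of a single child. There are enough children to use a different one for every pair.

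\begin{proof}
Let $t=N^2$ and $\theta=1/(2H)$. Let $p_j=\Delta_j/(4c(T+1)N)$ for $j\leq H-2$, and $p_{H-1}=1$. For $j\leq H-2$ we have $cp_j\leq1$ and $cp_jN\geq4c\geq3\ln(4N)$. So Lemma~\ref{lem:pick} applies to any $mN^2$ properties, and yields a graph of degree at most $\Delta_j/(2(T+1))$.

Split the children of each inner party into \emph{batches} $0,\ldots,T$ of size $t$. The root is \emph{open} in every move. Any other party is open in move $e$ if its parent is open in move $e$ and its batch number is at least $e$. At the end of move $e<T$, we will \emph{freeze} batch $e$ of every party that is still open in move $e+1$.

\paragraph{The state.}
We maintain a tentative input $y$ and growing graphs $R_j$, all initially empty. We keep $R_{H-1}$ equal to the current $P_{H-1}$, write $M=\bigcup_jR_j$, and maintain $E(y)\subseteq M$. The input $y$ changes only inside subtrees that are being frozen. These changes preserve the records of all links above open parties and above their children.

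Each open party of height $g$ \emph{holds} some tickets of levels less than $g$. In particular, leaves hold none.

When a party $z$ of height $g$ is frozen in move $e'$, we give it a set $Q_z\subseteq P_g$ and a subset $S_z\subseteq Q_z\cap R_g$. For every $S\subseteq Q_z$ we also fix an input $y_z(S)$ for its subtree, which fits through epoch $e'$ and satisfies
\begin{equation}\label{eq:frozen}
S\subseteq E(y_z(S))\subseteq S\cup M .
\end{equation}
Its tentative input is $y_z(S_z)$ for as long as its parent is open. For $e\geq e'$, let $\cG_z^e$ be the family of sets $S\subseteq Q_z$ for which $y_z(S)$ fits through epoch $e$. We say that $z$ \emph{blocks $f$ at time $e$} if $f\in Q_z$ and $f$ is blocked for $(\cG_z^e,S_z)$, with $p=p_g$. The set of pairs that $z$ blocks grows with $e$. It is empty at time $e'$, because $\cG_z^{e'}$ contains all subsets of $Q_z$.

\paragraph{A move.}
Move $e$ consists of the following steps. In move $0$ we skip steps (a) and (c), and in move $T$ we skip step (d).
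\begin{enumerate}
\item[(a)] \emph{Cancelling.} Run epoch $e$ on the tentative input, and process the open parties from the bottom up. A party of height $g+1$ \emph{drops} a ticket $(f,j)$ that it holds in either of two cases:
\begin{itemize}
\item $j=g$, the ticket was issued in move $e'$, and more than $\theta t$ children in batch $e'$ block $f$ at time $e$;
\item $j<g$, and in some batch numbered at least $e$, more than $\theta t$ children have dropped the ticket so far.
\end{itemize}
Blocker cancels the tickets that the root drops.

\item[(b)] \emph{Issuing.} Builder issues tickets according to her strategy. An open party of height greater than $j$ starts holding a new ticket $(f,j)$ if $e=0$, or if it held a ticket for $f$ of level less than $j$ at the start of the move. By the rules of the game, the root holds exactly the valid tickets.

\item[(c)] \emph{Extending the masks.} Do the following for each $g\leq H-2$. For every frozen party $z$ of height $g$ with an open parent, and every $f\in Q_z$ that $z$ does not block at time $e-1$, consider this increasing property of a graph $R$: some $S'\in\cG_z^{e-1}$ satisfies $f\in S'\subseteq S_z\cup R\cup\{f\}$. By Lemma~\ref{lem:pick}, choose $R$ with all these properties, and add $R\cap P_g$ to $R_g$. Since $S_z\subseteq R_g$ and $Q_z\subseteq P_g$, for every such $z$ and $f$,
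\begin{equation}\label{eq:witness}
\text{some }S'\in\cG_z^{e-1}\text{ satisfies }f\in S'\subseteq R_g\cup\{f\}.
\end{equation}
For $g=H-1$ we will have $S_z=Q_z$, so \eqref{eq:witness} holds with $S'=S_z$.

\item[(d)] \emph{Freezing.} Let $z$ be a party of height $g$ that is to be frozen. Let $Q_z$ consist of the pairs $f$ such that $(f,g)$ was issued in this move and, if $e>0$, $z$ held some ticket for $f$ at the start of the move. Claim~\ref{cl:real} below provides the inputs $y_z(S)$.

If $g=H-1$, set $S_z=Q_z$. Otherwise, consider all possible records of at most $T$ epochs on the link above $z$. There are fewer than $2^{s+1}$ of them. Each defines the family of sets $S$ for which $y_z(S)$ fits it, and the empty record defines the family of all sets. By Lemma~\ref{lem:mask}, a $p_g$-random graph contains a subset of $Q_z$ that is safe for these families with probability at least $1/2$. This property is increasing. By Lemma~\ref{lem:pick}, one graph $R$ contains a safe set $S_z$ for every $z$ of height $g$ that is being frozen. Add $R\cap P_g$ to $R_g$.

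Finally, replace the tentative input of each such $z$ by $y_z(S_z)$. By cut-and-paste and \eqref{eq:frozen}, this preserves the records and the inclusion $E(y)\subseteq M$.
\end{enumerate}
The following two claims use only the earlier moves and steps (a)--(c) of the current move, so the process is well defined.

\begin{claim}\label{cl:spread}
Suppose a party $x$ of height $g+1$ is open in move $e$ and holds $(f,j)$, with $j<g$, after step (b). Then in each of its batches numbered above $e$, all but at most $(j+1)\theta t$ children hold $(f,j)$ at that time.
\end{claim}

\begin{proof}
We use induction on $j$. Fix such a batch, and suppose the ticket was issued in move $e'\leq e$. If $e'=0$, all children in the batch started holding it. Otherwise $x$ held a ticket $(f,j')$ with $j'<j$ at the end of move $e'-1$. By induction, so did all but $j\theta t$ children in the batch, and they all started holding $(f,j)$. If $e'=e$, none of them has dropped it. If $e'<e$, at most $\theta t$ have, since $x$ did not drop it in move $e$.
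\end{proof}

\begin{claim}\label{cl:real}
Let $x$ be open in move $e$. Let $Z$ be a set of pairs for which $x$ held tickets at the start of the move, or any set of pairs if $e=0$. Then after step (c), the subtree of $x$ has an input $y'$ that fits through epoch $e$ and satisfies $Z\subseteq E(y')\subseteq Z\cup M$.
\end{claim}

\begin{proof}
If $e=0$, nothing has been sent, and we give $Z$ to one leaf and the empty graph to the others. For $e\geq1$ we use induction on the height of $x$. For a leaf, $Z$ is empty and the tentative input will do.

Let $x$ have height $g+1$. Say that a child \emph{can supply} $f$ if its subtree has an input that fits through epoch $e-1$, contains $f$, and has all its other pairs in $M$. We show that every $f\in Z$ can be supplied by at least $t/2$ children. Let $(f,j)$ be a ticket that $x$ held at the end of move $e-1$.

Suppose $j<g$. By Claim~\ref{cl:spread}, all but $g\theta t\leq t/2$ children in batch $e$ held this ticket too. They are open in move $e$, and can supply $f$ by the induction hypothesis.

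Suppose $j=g$, and let the ticket be issued in move $e'\leq e-1$. Then $f\in Q_z$ for all but $g\theta t$ children $z$ in batch $e'$. This is immediate if $e'=0$, and otherwise follows from Claim~\ref{cl:spread}, applied to the lower-level ticket that $x$ held at the end of move $e'-1$. At most $\theta t$ of these children block $f$ at time $e-1$: none do if $e'=e-1$, and otherwise $x$ would have dropped the ticket in move $e-1$. This leaves at least $t-(g+1)\theta t\geq t/2$ children. By \eqref{eq:frozen} and \eqref{eq:witness}, each of them can supply $f$ with the input $y_z(S')$.

Since $|Z|\leq N^2/2=t/2$, we can greedily assign distinct children to the pairs of $Z$. Give these children the inputs that supply their pairs, and let all other children keep their tentative inputs. Then $x$ receives the same messages through epoch $e-1$. It has no input of its own, so it sends the same messages through epoch $e$.
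\end{proof}

\paragraph{The budgets.}
We check that Blocker plays legally. A frozen party of height $H-1$ blocks nothing, since $S_z=Q_z$, so no ticket of level $H-1$ is ever dropped. Let $j\leq H-2$. Since $S_z$ is safe, a frozen party $z$ of height $j$ blocks at most $4(s+1)/p_j$ pairs while its parent is open.

A party has $(T+1)t$ children, and it drops a ticket only if more than $\theta t$ of them block the pair or have dropped the ticket. By double counting, each step up the tree multiplies the bound by at most $(T+1)/\theta$. The number of level-$j$ tickets that the root drops is thus at most
\[
\bigl(2H(T+1)\bigr)^{H}\cdot\frac{4(s+1)}{p_j}\leq\frac{\Lambda N^2}{\Delta_j}.
\]

\paragraph{Conclusion.}
For $j\leq H-2$, the graph $R_j$ is extended at most $2(T+1)$ times, each time by a graph of degree at most $\Delta_j/(2(T+1))$. This proves the first item. Let $C$ be the output on the final tentative input. Every pair with a valid ticket at the end of the play also had one at the start of move $T$. Claim~\ref{cl:real}, applied to the root in move $T$, proves the second item.
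\end{proof}

\section{A Lower Bound in the \cgst Model}\label{sec:lb}
We first give a strategy with which Builder hides a good clustering. We then embed the tree of Lemma~\ref{lem:sim} in a network.

\subsection{A Strategy for Builder}\label{sec:builder}
Fix an integer $\beta\geq1$ and define the constants
\[
H=2\beta+2,\qquad a=10^{H+2},\qquad\kappa=2H(H+2)(a+1).
\]
Given $T\geq1$ and an integer $\lambda\geq\kappa(T+1)^\beta$, let
\[
n_i=\lambda^{a-10^i}\quad(0\leq i\leq H+1),\qquad\Delta_j=\lambda^{2\cdot10^{j+2}}\quad(0\leq j\leq H-2).
\]
The set $U$ consists of \emph{layers} $U_0,\ldots,U_H$, where $|U_i|=n_i$ for $i<H$ and $U_H=\{u^*\}$. Thus $\lambda^{a-1}\leq N\leq\lambda^a$ and $\lambda\leq\Delta_j\leq N$. The \emph{parity} of a point is the parity of the index of its layer.

For $i<H$, fix a graph $F_i$ that joins each point of $U_i$ to one point of $U_{i+1}$, using all points of $U_{i+1}$ equally often. For $i\leq H-2$, its maximum degree is $n_i/n_{i+1}\leq\Delta_i$. The union $F$ of these graphs is a spanning tree of depth $H$, which will keep the network connected.

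\begin{lemma}\label{lem:builder}
Suppose $b_j\leq\lambda N^2/\Delta_j$ for $j\leq H-2$, and $b_{H-1}=0$. Builder has a strategy that issues tickets only between consecutive layers and guarantees the following at the end of every play. Let $R_j\subseteq P_j$ have maximum degree at most $\Delta_j$ for $j\leq H-2$, let $R_{H-1}=P_{H-1}$, and let $C\subseteq U$ have size at most $\lambda$. Then there are a set $O\subseteq U$ and a set $Z$ of pairs with valid tickets such that:
\begin{enumerate}
\item $|O|\leq\kappa(T+1)^\beta$, and every point is in $O$ or is joined to $O$ by a pair of $Z$.
\item Some point of $U_0$ is at distance at least $H$ from $C$ in the graph $F\cup Z\cup\bigcup_jR_j$.
\end{enumerate}
\end{lemma}

Informally, Builder keeps the points in groups, and each group has a pool of potential centers. Points that lose too many tickets move together to a new group, two levels higher and with a much smaller pool. This can happen to a point only $\beta$ times, so there are $O(T^\beta)$ groups. The sets involved shrink so quickly with the level that a ball around $C$ needs one step to descend each level.

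\begin{proof}
A \emph{group} has a level, a set of \emph{members} inside one layer, and a \emph{pool} inside the next layer. At all times, every point other than $u^*$ is a member of exactly one group. The \emph{loss} of a member $v$ of a level-$j$ group is the fraction of points $u$ in the pool for which $(\{v,u\},j)$ is not a valid ticket. Put $\eta_j=2^j/\lambda^2$, so that $\eta_j\leq1/(2\lambda)$ for $j<H$. Builder maintains two invariants:
\begin{itemize}
\item at the end of each move, members of level-$j$ groups have loss at most $\eta_j$;
\item a group of level $j\leq H-2$ has a pool of size $n_{j+1}$, and its members had loss at most $\eta_j/2$ when they joined it.
\end{itemize}

\paragraph{The strategy.}
In move $0$, for each $i<H$, Builder creates a group of level $i$ with members $U_i$ and pool $U_{i+1}$. She issues tickets of level $i$ to all pairs between these two layers. In addition, each group of level $H-2$, whenever it is created, receives one \emph{companion}. This is an initially empty group of level $H-1$ with the same pool.

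In a later move, consider a group of level $j\leq H-2$ with pool $Y$. Let $X$ be the set of its members whose loss exceeds $\eta_j$ after the cancellations. If $X$ is nonempty, its points leave the group:
\begin{itemize}
\item if $j=H-2$, they join the companion;
\item if $j\leq H-3$, they form one new group of level $j+2$, with a pool $Y'\subseteq Y$ of size $n_{j+3}$.
\end{itemize}
Builder issues a ticket of the new level to every pair between $X$ and the new pool whose level-$j$ ticket was valid at the start of the move.

At the start of the move, the points of $X$ had loss at most $\eta_j$. In the first case this remains their loss. In the second case, pick $Y'$ uniformly at random. By Hoeffding's inequality for sampling without replacement~\cite{Hoe63}, the new loss of a given point exceeds $2\eta_j=\eta_{j+2}/2$ with probability at most $\exp(-2\eta_j^2n_{j+3})\leq\exp(-\lambda^2)<1/N$. Hence some $Y'$ is good for all of $X$, and Builder chooses it. Tickets of level $H-1$ are never cancelled, so both invariants hold.

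\paragraph{Counting.}
A group creates at most one new group per move, not counting companions, and the new group is two levels higher. Since levels are at most $2\beta+1$, each initial group has at most $\beta$ generations of descendants. Including companions, the number of groups is therefore at most
\[
\Gamma=2H(T+1)^\beta\leq\lambda .
\]
A point that leaves a level-$j$ group has had more than $\eta_jn_{j+1}/2$ of its level-$j$ tickets cancelled. So the number of points that ever leave groups of level $j$ is at most
\[
\frac{2b_j}{\eta_jn_{j+1}}\leq2\lambda^{3+a+10^{j+1}-2\cdot10^{j+2}}\leq n_{j+2}.
\]
For $0\leq i\leq H$, let $K_i$ be the union of $U_i$, all pools of size $n_i$, and the set of points that ever left a group of level $i-2$. All points of $K_i$ have the parity of $i$, and $|K_i|\leq(\Gamma+2)n_i$. A group of level $j$ has its members in $K_j$ and its pool in $K_{j+1}$. The only exception is a companion, which has its members in $K_H$ and its pool in $K_{H-1}$. In all cases,
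\begin{equation}\label{eq:ranks}
\text{every pair of }F_j\cup R_j\text{ joins a point of }K_j\text{ to a point of }K_{j+1}.
\end{equation}

\paragraph{Labels and centers.}
Let $J=F\cup\bigcup_jR_j$. We define sets $W_i$ and $O_i$ for $i=H+1,H,\ldots,0$, in this order. The set $W_i$ will consist of points with the parity of $i$, and will contain $W_{i+2}$. Put $W_i=\emptyset$ for $i>H+1$, and let $W_{H+1}$ be the set of odd points of $C$. For $2\leq i\leq H$, let
\[
W_i=W_{i+2}\cup K_i\cup O_{i+1}\cup\{\text{points of $C$ with the parity of $i$}\}\cup\{\text{$J$-neighbors of }W_{i+1}\}.
\]
Let $W_1$ and $W_0$ be the sets of all odd and all even points, respectively. The points of $W_i\setminus W_{i+2}$ get \emph{label} $i$.

The set $O_i$ is chosen right after $W_i$. For every group of level at most $H-2$ that has members of label $i$ at the end of the play, $O_i$ gets at most $a+1$ points of its pool. These points must lie outside $W_{i+3}$, and each of those members must have a valid ticket to one of them. We prove by downward induction that this choice is possible, and that
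\begin{equation}\label{eq:size}
|W_i|\leq\lambda^2n_i\qquad\text{for }2\leq i\leq H+1 .
\end{equation}

The bound \eqref{eq:size} is clear for $i=H+1$. Let $2\leq i\leq H$, and consider a neighbor of $W_{i+1}$ through $F_j\cup R_j$. It has the parity of $i$. If $j\geq i-1$, then by \eqref{eq:ranks} it lies in one of $K_i,K_{i+2},\ldots$, and hence in $K_i\cup W_{i+2}$. The graphs with $j\leq i-2$ together contribute at most
\[
2H\Delta_{i-2}|W_{i+1}|\leq2H\lambda^{2-7\cdot10^i}n_i\leq n_i
\]
neighbors. Each of $W_{i+2}$, $O_{i+1}$ and $C$ also has at most $n_i$ points. Hence $|W_i|\leq(\Gamma+6)n_i\leq\lambda^2n_i$.

To choose $O_i$, consider a group of level $j\leq H-2$ with pool $Y$ and with a member of label $i$. This member lies in $K_j\subseteq W_j$, so $i\geq j$. By \eqref{eq:size}, $|W_{i+3}|\leq\lambda^2n_{j+3}\leq|Y|/(2\lambda)$. The loss of each member is at most $1/(2\lambda)$. So a uniformly random point of $Y$ is unsuitable for a given member with probability at most $1/\lambda$, and $a+1$ independent samples are all unsuitable with probability at most $\lambda^{-a-1}<1/N$. By a union bound, some choice of samples serves all members of label $i$. We discard the samples that lie in $W_{i+3}$. This completes the induction.

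By the same sampling argument, every group of level $H-1$ has at most $a+1$ points in its pool such that each member has a valid ticket to one of them. Let $O$ consist of these points and all the sets $O_i$. It contains $u^*$, which forms the pool of the group with members $U_{H-1}$. Moreover, $|O|\leq(H+2)(a+1)\Gamma=\kappa(T+1)^\beta$. For every member of every group, put in $Z$ one pair with a valid ticket that joins it to a point chosen for it. This proves the first item.

For the second item, we check that labels differ by at most $1$ along every pair of $J\cup Z$. For $J$, this holds because all $J$-neighbors of $W_{i+1}$ lie in $W_i$. The pairs of $Z$ that come from groups of level $H-1$ belong to $R_{H-1}\subseteq J$. Any other pair of $Z$ joins a point of some label $i$ to a point $u\in O_i$ of the opposite parity. As $u\notin W_{i+3}$, the label of $u$ is at most $i+1$. If $i\geq1$, then $u\in W_{i-1}$, so its label is at least $i-1$.

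All points of $C$ have label at least $H$. By \eqref{eq:size} we have $|W_2|<n_0$, so some point of $U_0$ has label $0$. Its distance from $C$ is at least $H$.
\end{proof}

\subsection{The Network}
Take the set $U$ and the graph $F$ of Section~\ref{sec:builder}, and the tree of Lemma~\ref{lem:sim}. Let $w\geq1$ be an integer, and let $\ell\geq 1$ be an odd integer. For an input $y$, the graph $G_y$ is built as follows.
\begin{itemize}
\item \textbf{Copies.} There is a node $(u,x)$ for every point $u$ and every party $x$.
\item \textbf{Wires.} For every point $u$ and every link between parties $x$ and $z$, a path of $w$ unit edges joins $(u,x)$ to $(u,z)$. We call it a wire of $u$.
\item \textbf{Slots.} For every leaf $x$ and every pair $\{u,v\}$, there is a slot between $(u,x)$ and $(v,x)$. It is \emph{filled} if the pair belongs to the input of $x$. For every pair $\{u,v\}\in F$, there is a filled slot between $(u,\rt)$ and $(v,\rt)$.
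\item \textbf{Padding.} To reach a prescribed number $n$ of nodes, we attach pendant nodes to $(u^*,\rt)$ by unit edges.
\end{itemize}
In the \emph{weighted version}, a filled slot is an edge of weight $\ell$, an unfilled slot is a non-edge, and we set $h=0$. In the \emph{unweighted version}, a slot is a path of $\ell$ edges whose middle edge is present only if the slot is filled, and we set $h=(\ell-1)/2$. In both versions, the nodes and their ids do not depend on $y$.

Every node is within distance $Hw+h$ of some node $(u,\rt)$. Since $F$ is a spanning tree of depth $H$, the graph $G_y$ is connected and has diameter at most $2(Hw+h+H\ell)$.

The \emph{trace} of a node is a set of at most two points. It is $\{u\}$ for a copy of $u$ or a node on a wire of $u$, it is $\{u,v\}$ for an inner node of a slot of $\{u,v\}$, and it is $\{u^*\}$ for a padding node. The trace of a set of nodes is the union of their traces.

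\begin{claim}\label{cl:protocol}
Suppose a deterministic \cgst algorithm selects a set of nodes within $(T-H-1)w$ rounds on every graph $G_y$. Then a tree protocol with $T$ epochs and cost $O(TNw\log n)$ outputs the trace of this set.
\end{claim}

\begin{proof}
Party $x$ simulates the nodes $(u,x)$ and the slots between them, and the root also simulates the padding. Each party knows the initial states of its nodes. The initial states of the inner nodes of wires do not depend on $y$.

In epoch $e\leq T-H-1$, a party tells each tree neighbor what its nodes send into their $N$ common wires in rounds $(e-1)w+1,\ldots,ew$. To compute this, it needs the messages that its nodes receive up to round $ew-1$. A wire has $w$ edges, so these messages depend on what was sent at its far end only up to round $(e-1)w$. That information arrived in the earlier epochs.

After these epochs, every party can compute the outputs of its nodes and of the nodes on its wires. In the next $H$ epochs, the parties collect the union of the traces at the root, using $N$-bit messages. The root outputs it in epoch $T$.
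\end{proof}

\begin{claim}\label{cl:gap}
Let $C$, $O$, $Z$ and $R_j$ be as in Lemma~\ref{lem:builder}, let $k\geq\kappa(T+1)^\beta$, and suppose $Z\subseteq E(y)\subseteq Z\cup\bigcup_jR_j$. Then $\opt(G_y)\leq\ell+h+3Hw$, while every set of nodes with trace $C$ has cost at least $H\ell+h$.
\end{claim}

\begin{proof}
Open the centers $(u,\rt)$ for $u\in O$. Every pair of $Z$ has a filled slot at some leaf, so every node $(v,\rt)$ is within distance $\ell+2Hw$ of a center. Every other node is within distance $Hw+h$ of such a node. This proves the first bound.

Now consider a set of centers with trace $C$. By Lemma~\ref{lem:builder}, some $u\in U_0$ is at distance at least $H$ from $C$ in $F\cup E(y)$. On any path that starts at a center, the first copy visited is a copy of a point of $C$. To pass from the copies of one point to those of another, the path must cross an entire filled slot. So every copy of $u$ is at distance at least $H\ell$ from all centers, which settles the weighted version.

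In the unweighted version, take another point $v\in U_0$ and a leaf $x$. The slot of $\{u,v\}$ at $x$ is unfilled, because all pairs of $E(y)$ join consecutive layers. Its half at $(u,x)$ is thus a dangling path of $h$ edges, and it contains no center since $u\notin C$. The end of this path is at distance at least $H\ell+h$ from all centers.
\end{proof}

\begin{theorem}\label{thm:lb}
Fix integers $\beta,\sigma\geq1$ and a constant $\alpha\geq1$, and consider either of the following settings:
\begin{enumerate}
\item graphs with positive integer weights at most $n$, and $\alpha<2\beta+2$;
\item unweighted graphs, and $\alpha<(4\beta+5)/3$.
\end{enumerate}
There is a constant $\xi$ such that the following holds for all sufficiently large $k$ and $D$ and all $n\geq(kD)^\xi$. Any deterministic \cgst algorithm that finds at most $k^\sigma$ centers of cost at most $\alpha\cdot\opt$ on all $n$-node graphs of diameter at most $D$ takes $\Omega(k^{1/\beta}D)$ rounds on one of them.
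\end{theorem}

\begin{proof}
We start by fixing the parameters. Let $\ell=2\gamma w+1$ for an integer $\gamma$. As $\gamma$ grows, the ratio
\[
\frac{H\ell+h}{\ell+h+3Hw}
\]
tends to $H=2\beta+2$ in the weighted version and to $(2H+1)/3=(4\beta+5)/3$ in the unweighted version, uniformly in $w\geq1$. Fix a constant $\gamma$ for which it exceeds $\alpha$. Let $w$ be the largest integer with $2(Hw+h+H\ell)\leq D$, and let $T$ be the largest integer with $\kappa(T+1)^\beta\leq k$. Then $w=\Theta(D)$ and $T=\Theta(k^{1/\beta})$.

The tree has at most $2((T+1)N^2)^H$ parties, and $N\leq\lambda^a$. So there is an integer constant $\xi_0$ such that, whenever $\lambda\geq kD$, the network has at most $\lambda^{\xi_0}$ nodes before padding. Put $\xi=\xi_0(H+\sigma+2)$ and $\lambda=\lfloor n^{1/\xi_0}\rfloor$, and pad the network to $n$ nodes. Then $\lambda\geq(kD)^{H+\sigma+2}$ and $\log n=O(\log\lambda)$.

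Suppose the algorithm takes at most $(T-H-1)w$ rounds on every $G_y$. Claim~\ref{cl:protocol} turns it into a tree protocol of cost $s=O(TNw\log n)$, where we may take $s\geq N$. The parameter $\Lambda$ of Lemma~\ref{lem:sim} then satisfies
\[
\Lambda=O\bigl(T^{H+2}w\log^2\lambda\bigr)\leq\lambda
\]
for large $k$ and $D$. In particular, $\Lambda\leq\Delta_j\leq N$, and the budgets of Lemma~\ref{lem:sim} are within those allowed by Lemma~\ref{lem:builder}.

Apply Lemma~\ref{lem:sim} to the strategy of Lemma~\ref{lem:builder}. We obtain a play, graphs $R_j$ and an output $C$. Taking $Z=\emptyset$ shows that $C$ is the output on some input. It is therefore the trace of at most $k^\sigma$ nodes, and $|C|\leq2k^\sigma\leq\lambda$.

Lemma~\ref{lem:builder} now provides sets $O$ and $Z$. For this $Z$, Lemma~\ref{lem:sim} provides an input $y$ with $Z\subseteq E(y)\subseteq Z\cup\bigcup_jR_j$, such that the centers chosen by the algorithm on $G_y$ have trace $C$. By Claim~\ref{cl:gap} and the choice of $\gamma$, their cost exceeds $\alpha\cdot\opt(G_y)$, a contradiction. Hence the algorithm needs more than $(T-H-1)w=\Omega(k^{1/\beta}D)$ rounds.
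\end{proof}

With wires of length one, the same graphs give the bound for ruling sets.

\begin{corollary}\label{cor:ruling}
For every constant integer $r\geq200$ there is $\delta>0$ such that any deterministic \cgst algorithm for $(r+1,r^2/100)$-ruling sets takes $\Omega(n^\delta)$ rounds on unweighted $n$-node graphs of diameter $O(r^2)$.
\end{corollary}

\begin{proof}
Let $H$ be the largest even integer with $12H+2\leq r$, and let $\beta=H/2-1$. Use the unweighted version with $w=1$ and $\ell=2H+1$. Then $h=H$, and the diameter is at most $D=2(2H+H\ell)=O(r^2)$. Take $\sigma=1$, and choose $\xi$, $\lambda$ and $T$ as in the proof of Theorem~\ref{thm:lb}, with $k=\lfloor n^{1/\xi}/D\rfloor$. Then $T=n^{\Omega(1)}$.

Suppose the algorithm takes at most $T-H-1$ rounds, and obtain a play and a trace $C$ as before. Apply Lemma~\ref{lem:builder} to $C$ if $|C|\leq\lambda$, and to the empty set otherwise. In either case, we get a graph $G_y$ on which the computed ruling set has trace $C$, and for which $\opt\leq\ell+h+3H=6H+1\leq r/2$.

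The nodes of the ruling set have pairwise distances greater than $r$, so there are at most $k$ of them. Thus $|C|\leq2k\leq\lambda$, and we are in the first case. By Claim~\ref{cl:gap}, some node is at distance at least
\[
H\ell>2H^2\geq\frac{(r-26)^2}{72}>\frac{r^2}{100}
\]
from the ruling set, a contradiction.
\end{proof}

Table~\ref{tab} follows from Theorems~\ref{thm:ub} and~\ref{thm:lb} with $\beta=\lfloor\alpha/2\rfloor$. The exceptions are the upper bound in the first row, which is that of~\cite{BP24}, and the lower bound in the third row, which uses $\beta=\lfloor(3\alpha-1)/4\rfloor$.

\begin{table}[ht]
\caption{Deterministic round complexity of $\alpha$-approximate $k$-center, for constant $\alpha$. The lower bounds assume that $k$ and $D$ are sufficiently large and that $n\geq(kD)^\xi$. In the last row, $D$ is the weighted diameter.}
\label{tab}
\centering
\medskip
\renewcommand{\arraystretch}{1.25}
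\begin{tabular}{cccc}\hline
Ratio & Weighted? & Upper bound & Lower bound\\\hline
$2\leq\alpha<3$ & No & $O(kD)$~\cite{BP24} & $\Omega(kD)$\\
$4\leq\alpha<13/3$ & No & $\tilde O(\sqrt k\,D)$ & $\Omega(\sqrt k\,D)$\\
$\alpha\geq2$ & No & $\tilde O(k^{1/\lfloor\alpha/2\rfloor}D)$ & $\Omega(k^{1/\lfloor(3\alpha-1)/4\rfloor}D)$\\
$\alpha\geq2$ & Yes & $\tilde O(k^{1/\lfloor\alpha/2\rfloor}D)$ & $\Omega(k^{1/\lfloor\alpha/2\rfloor}D)$\\\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{ALWZ21} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194(3), 2021.

\bibitem{ACS22} S.~Assadi, A.~Chen, and G.~Sun. Deterministic graph coloring in the streaming model. In \emph{STOC}, 2022. arXiv:2109.14891.

\bibitem{AGLP89} B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin. Network decomposition and locality in distributed computation. In \emph{FOCS}, 1989.

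\bibitem{BIPP22} S.~Bandyapadhyay, T.~Inamdar, S.~Pai, and S.~V. Pemmaraju. Near-optimal clustering in the $k$-machine model. \emph{Theoretical Computer Science}, 2022. arXiv:1710.08381.

\bibitem{BEF23} M.~Bateni, H.~Esfandiari, H.~Fichtenberger, M.~Henzinger, R.~Jayaram, V.~Mirrokni, and A.~Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. In \emph{SODA}, 2023. arXiv:2303.11843.

\bibitem{BP24} L.~Biabani and A.~Paz. $k$-Center clustering in distributed models. In \emph{SIROCCO}, 2024. arXiv:2407.18031.

\bibitem{DHK12} A.~Das Sarma, S.~Holzer, L.~Kor, A.~Korman, D.~Nanongkai, G.~Pandurangan, D.~Peleg, and R.~Wattenhofer. Distributed verification and hardness of distributed approximation. \emph{SIAM Journal on Computing}, 41(5), 2012.

\bibitem{FNRS26} S.~Forster, Y.~Nazari, R.~Rao K.~N., and A.~Skarlatos. Faster randomized and deterministic $k$-clustering on graphs. arXiv:2607.07615, 2026.

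\bibitem{FKNP21} K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park. Thresholds versus fractional expectation-thresholds. \emph{Annals of Mathematics}, 194(2), 2021.

\bibitem{Gon85} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoretical Computer Science}, 38, 1985.

\bibitem{HS86} D.~S. Hochbaum and D.~B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{Journal of the ACM}, 33(3), 1986.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem{KMW18} F.~Kuhn, Y.~Maus, and S.~Weidner. Deterministic distributed ruling sets of line graphs. In \emph{SIROCCO}, 2018. arXiv:1805.07209.

\bibitem{LM19} B.~Loff and S.~Mukhopadhyay. Lifting theorems for equality. In \emph{STACS}, 2019.

\bibitem{Lub86} M.~Luby. A simple parallel algorithm for the maximal independent set problem. \emph{SIAM Journal on Computing}, 15(4), 1986.

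\bibitem{MPU23} Y.~Maus, S.~Peltonen, and J.~Uitto. Distributed symmetry breaking on power graphs via sparsification. In \emph{PODC}, 2023. arXiv:2302.06878.

\bibitem{RM99} R.~Raz and P.~McKenzie. Separation of the monotone NC hierarchy. \emph{Combinatorica}, 19(3), 1999.

\bibitem{RG20} V.~Rozho\v{n} and M.~Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. In \emph{STOC}, 2020. arXiv:1907.10937.

\bibitem{Tho04} M.~Thorup. Quick $k$-median, $k$-center, and facility location for sparse graphs. \emph{SIAM Journal on Computing}, 34(2), 2004.

\bibitem{Ye25} D.~Ye. Deterministic independent sets in the semi-streaming model. arXiv:2502.09440, 2025.

\end{thebibliography}

\end{document}
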